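# A note on rounding the prize collecting traveling salesman problem

Claude

*Autonomous unpublished manuscript*

Bienstock, Goemans, Simchi-Levi and Williamson showed that rounding a linear program and then applying Christofides' algorithm solves the prize collecting traveling salesman problem, with metric costs and no minimum reward constraint, within a factor of 2.5. We give a short, self-contained proof of this theorem for the same algorithm. One minimal counterexample argument bounds both the tree and the matching in Christofides' tour. It uses no splitting-off, no Held–Karp bound, no polyhedral theorem and no duality.

*Key words:* Linear programming, prize collecting, rounding, T-joins, traveling salesman problem, worst-case analysis.

## 1. Introduction

Consider a complete graph $G=(V,E)$ on $n\ge3$ vertices, with edge costs $c_e\ge0$ that obey the triangle inequality and vertex penalties $\pi_i\ge0$. The prize collecting traveling salesman problem asks for a tour through some of the vertices that minimizes its length plus the penalties of the vertices left out. This is the metric case of the problem of Balas (1989), without his minimum reward constraint.

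Write $\delta(S)$ for the set of edges with exactly one end in $S$, and put $x(F)=\sum_{e\in F}x_e$ and $cx=\sum_e c_ex_e$. Bienstock, Goemans, Simchi-Levi and Williamson (1993) model the tours through a vertex $j$ as follows.

Problem $P(j)$:

$$Z^*(j)=\text{minimize}\quad cx+\sum_{i\in V}\pi_i(1-y_i)$$

$$\text{subject to}\quad x(\delta(\{i\}))=2y_i\quad\forall i\in V,\tag{1.1}$$

$$x(\delta(S))\ge2y_i\quad\forall i\in V,\ S\subset V\text{ with }|S\cap\{i,j\}|=1,\ i\ne j,\tag{1.2}$$

$$0\le x\le1,\quad0\le y\le1,\quad y_j=1,\quad x,y\text{ integer}.\tag{1.3}$$

The optimal cost is $Z^*=\min\{\sum_i\pi_i,\ \min_jZ^*(j)\}$. Their Modified LP relaxation (MLP) heuristic solves the linear programming (LP) relaxation of each $P(j)$ and runs the algorithm of Christofides (1976) on the vertices with $y_i\ge\frac35$. Their main theorem is that its cost satisfies

$$Z^{\rm MLP}\le2.5\,Z^*.$$

Other algorithms have since reached the ratios 2 (Goemans and Williamson, 1995), 1.915 (Goemans, 2009), 1.599 (Blauth, Klein and Nägele, 2023), 1.556 (Li, 2026) and slightly less than $\frac32$ (Alimi, 2026). These ratios say nothing about the MLP heuristic itself, and its rounding step remains an ingredient in the work of Goemans and of Alimi.

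The original proof rests on two substantial results. The first compares Christofides' tour with the Held–Karp bound (Wolsey, 1980; Shmoys and Williamson, 1990), and depends on the polyhedral theory of matchings. The second is the parsimonious property (Goemans and Bertsimas, 1993), which depends on a splitting-off theorem of Lovász (1979). The shortest alternative we know from the literature treats the two parts of the tour separately. The tree is bounded by the primal–dual method (Agrawal, Klein and Ravi, 1995; Goemans and Williamson, 1995). The matching is bounded by the theorem of Edmonds and Johnson (1973), which can be derived by subdividing edges and using Sebő's (1987) proof of Seymour's cut packing theorem for bipartite graphs. Each of these two arguments constructs a packing of cuts.

In this note a single argument gives both bounds, and no packing is constructed. In a minimal counterexample, an edge of length zero could be contracted. If there is no such edge, the edges around suitable vertices could be shortened. Section 2 carries this out, using a lemma proved in the Appendix, and Section 3 deduces the theorem. No cited result is used in the proofs. For the reader who wants only some polynomial algorithm with ratio at most 2.5, Section 4 gives an independent and still shorter argument, with ratio 2.

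The two bounds themselves are known, and so are two ideas we use. Lemma 2.1(b) is a weighted form of the key step of Sebő (1987), and the extremal choice in its proof is his. Lowering lengths around vertices comes from the local ratio technique (see Bar-Yehuda, Bendel, Freund and Rawitz, 2004). Our contribution is the short common proof.

## 2. Preliminaries

Let $H$ be a connected loopless multigraph with edge lengths $w\ge0$, and let $Q$ be a set of its vertices, called *terminals*. A vertex set $S$ *separates* $Q$ if both $S$ and its complement contain a terminal. All paths are simple.

If $Q\neq\emptyset$, a *$Q$-tree* is a collection of $|Q|-1$ paths of $H$ whose pairs of ends form a spanning tree on $Q$. The paths may overlap, and lengths and degrees are counted with multiplicity. If $|Q|$ is even, a *$Q$-join* is a set of edges whose vertices of odd degree are exactly the terminals. One exists: pair the terminals by paths and take the symmetric difference.

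The following lemma is proved in the Appendix.

**Lemma 2.1.** *Suppose that $|Q|\ge2$ and that all lengths are positive.*

(a) *In every shortest $Q$-tree the degrees of the terminals add up to $2|Q|-2$.*

(b) *If $|Q|$ is even, some terminal $v$ has degree one in every shortest $Q$-join.*

**Theorem 2.2.** *Let $x\ge0$ be a vector on the edges of $H$ such that*

$$x(\delta(S))\ge1\quad\text{whenever $S$ separates $Q$}.\tag{2.1}$$

*Then, for all lengths $w\ge0$:*

(a) *if $Q\ne\emptyset$, some $Q$-tree has length at most $2wx$;*

(b) *if $|Q|$ is even, some $Q$-join has length at most $wx$.*

**Proof.** For (a), let $\alpha=2$ and let "solution" mean $Q$-tree. For (b), let $\alpha=1$ and let it mean $Q$-join. The length $f(w)$ of a shortest solution is the minimum of finitely many linear functions of $w$. We must show that $f(w)\le\alpha\,wx$.

Suppose that this fails for some $H,Q,x$, and take $H$ with the fewest vertices. Then $|Q|\ge2$, as otherwise $f=0$. By scaling, some $w\ge0$ satisfies

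$$f(w)\ge\alpha\,wx+1.\tag{2.2}$$

Such vectors form a closed set, so we may choose one that minimizes $\sum_ew_e$.

*Case 1: some edge $e$ has $w_e=0$.* Contract $e$ and delete loops. In (a), make the new vertex a terminal if at least one end of $e$ was a terminal. In (b), do so if exactly one end was. A set separating the new terminals corresponds to a set separating $Q$, so (2.1) still holds.

By the choice of $H$, the contracted graph has a solution of length at most $\alpha\,wx$. It becomes a solution in $H$ when copies of $e$ are added. In (a), add $e$ to the paths that need it, and take $e$ as one more path if both its ends are terminals. In (b), the degree parities at the two ends of $e$ are both right or both wrong, and we add $e$ if they are wrong. The length is unchanged, contradicting (2.2).

*Case 2: all lengths are positive.* Let $R=Q$ in (a), and let $R=\{v\}$ in (b), with $v$ from Lemma 2.1. Let $a_e$ be the number of ends of $e$ in $R$. If $z$ is the vector of edge multiplicities of a shortest solution, then $az$ is its total degree on $R$. Hence

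$$az\le\alpha|R|\le\alpha\,ax,\tag{2.3}$$

by Lemma 2.1 and by (2.1) applied to each single vertex of $R$.

Put $w'=w-\varepsilon a$. For small $\varepsilon>0$ we have $w'\ge0$ and, since there are finitely many solutions, a solution $z$ that is shortest for $w'$ is also shortest for $w$. By (2.2) and (2.3),

$$f(w')=f(w)-\varepsilon\,az\ \ge\ \alpha\,wx+1-\varepsilon\alpha\,ax=\alpha\,w'x+1.$$

So $w'$ satisfies (2.2) and has a smaller sum than $w$, a contradiction. □

## 3. Analysis of the MLP heuristic

For each $j\in V$ the heuristic takes an optimal solution $(\bar x,\bar y)$ of the LP relaxation of $P(j)$, of value $Z^{\rm LP}(j)\le Z^*(j)$, and puts

$$T=\{i\in V\mid\bar y_i\ge\tfrac35\}.$$

Christofides' algorithm finds a minimum spanning tree $F$ on $T$ and a minimum cost perfect matching $M$ on the set $O\subseteq T$ of vertices of odd degree in $F$. It then shortcuts an Euler tour of $F+M$. The cost of the resulting solution is

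$$Z^{\rm MLP}(j)\le c(F)+c(M)+\sum_{i\notin T}\pi_i.\tag{3.1}$$

The heuristic returns the cheapest of these $n$ solutions and the empty one, so $Z^{\rm MLP}=\min\{\sum_i\pi_i,\ \min_jZ^{\rm MLP}(j)\}$.

**Theorem 3.1.** *For every $j\in V$ we have $Z^{\rm MLP}(j)\le2.5\,Z^{\rm LP}(j)$. Consequently $Z^{\rm MLP}\le2.5\,Z^*$.*

**Proof.** If $S$ separates $T$, then some $i\in T$ lies on the side opposite to $j$, and (1.2) gives $\bar x(\delta(S))\ge2\bar y_i\ge\frac65$. Thus $x=\frac56\bar x$ satisfies (2.1) in $G$ for $Q=T$, and hence also for $Q=O$. We apply Theorem 2.2 with $w=c$.

Part (a) gives a $T$-tree of length at most $\frac53c\bar x$. Replacing each path by the edge between its ends yields a spanning tree on $T$. By the triangle inequality, $c(F)\le\frac53c\bar x$.

Part (b) gives an $O$-join of length at most $\frac56c\bar x$. It contains edge-disjoint paths that pair up $O$: repeatedly remove a path between two odd vertices of one component. The same replacement shows that $c(M)\le\frac56c\bar x$.

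Finally, $1\le\frac52(1-\bar y_i)$ for $i\notin T$. Therefore (3.1) gives

$$Z^{\rm MLP}(j)\le\left(\tfrac53+\tfrac56\right)c\bar x+\tfrac52\sum_{i\in V}\pi_i(1-\bar y_i)=\tfrac52Z^{\rm LP}(j).\qquad\square$$

A tour on one vertex has length zero, and a tour on two uses its edge twice. As in the original paper, $P(j)$ does not describe such tours. If they are to count towards $Z^*$, one adds these $O(n^2)$ candidates to the final comparison, and the bound persists.

## 4. Extensions

Bienstock et al. also state a ratio of 3 for the Steiner tree version, whose relaxation omits (1.1) and has $y_i$ on the right of (1.2). This follows in the same way. For $T=\{i\mid\bar y_i\ge\frac23\}$, Theorem 2.2(a) with $x=\frac32\bar x$ gives a spanning tree on $T$ of cost at most $3c\bar x$, while $1\le3(1-\bar y_i)$ outside $T$.

If the algorithm may be changed, the linear program can be dropped too. The *value* of a tree in $G$ is its cost plus the penalties of the vertices outside it. A single vertex counts as a tree and as a path. The guarantee below is known in rooted form (Chaudhuri, Godfrey, Rao and Talwar, 2003), and the recursion adapts that of Dezfuli, Friggstad, Post and Swamy (2021). We subtract one number from all the data, which removes their need for a root, directed arcs and cycle contractions.

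**Theorem 4.1.** *For any nonnegative rational costs and penalties on a complete graph, metric or not, one can find in polynomial time a tree whose value is at most that of every path.*

**Proof.** We use induction on the number $n$ of vertices, the case $n=1$ being trivial. A tree on $k$ vertices pays for $k-1$ edges and $n-k$ penalties, which makes $n-1$ terms. So subtracting the smallest of all costs and penalties from each of them lowers all values equally. We may therefore assume that either (i) some $\pi_v=0$, or (ii) some $c_{uv}=0$.

Delete $v$, and put $c'_{ab}=\min\{c_{ab},\ c_{av}+c_{vb}\}$ for the remaining edges. In case (ii), also add $\pi_v$ to $\pi_u$. Let $F'$ be the tree found recursively in this smaller instance.

Every path $P$ of the old instance yields a path of no greater value in the new one. If $P$ avoids $v$, keep it. If we are in case (ii) and $P$ contains $v$ but not $u$, replace $v$ by $u$. Otherwise skip $v$, taking any single vertex if nothing remains.

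Conversely, $F'$ yields a tree of no greater value in the old instance. Replace each edge $ab$ having $c'_{ab}<c_{ab}$ by $av$ and $vb$. In case (ii), add $uv$ if $F'$ contains $u$. Any spanning tree of the resulting connected graph is then as required.

There are $O(n^3)$ arithmetic operations. The numbers stay small, since they remain nonnegative, keep a common denominator, and neither an edge cost nor the total penalty ever increases. □

For metric costs, doubling this tree and shortcutting gives a tour, possibly on one or two vertices, whose cost with penalties is at most twice the value of the tree. Every nonempty tour contains a path through all its vertices. So the better of our tour and the empty solution costs at most $2Z^*$.

## Appendix: A proof of Lemma 2.1

(a) Suppose that a path of a shortest $Q$-tree, with ends $s$ and $t$, passes through a third terminal $q$. Removing the pair $\{s,t\}$ splits the spanning tree on $Q$ into two parts, with $q$ in the part of $s$, say. Keeping only the subpath from $q$ to $t$ then gives a shorter $Q$-tree, which is impossible. Hence each of the $|Q|-1$ paths contributes exactly two to the total degree of the terminals.

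(b) Write $\triangle$ for symmetric difference, and put $Q_{uv}=Q\triangle\{u\}\triangle\{v\}$ for any vertices $u,v$, equal or not. Choose $u$, $v$ and a $Q_{uv}$-join $K$ so that $w(K)$ is least over all three choices.

We have $u\ne v$. Otherwise $K$ would be a nonempty $Q$-join, and deleting any edge $\{s,t\}$ from it would leave a shorter $Q_{st}$-join. Also, *no shortest $Q_{uv}$-join has an edge at $v$*, since deleting an edge $\{v,t\}$ would leave a $Q_{ut}$-join shorter than $K$.

Now let $J$ be any shortest $Q$-join. The odd vertices of $J\triangle K$ are exactly $u$ and $v$, so $J\triangle K$ contains a path $P$ between them. Then $J\triangle P$ is a $Q_{uv}$-join and $K\triangle P$ is a $Q$-join. Each edge of $P$ lies in exactly one of $J$ and $K$, so

$$w(J\triangle P)+w(K\triangle P)=w(K)+w(J).$$

Both new joins are therefore shortest. In particular $J\triangle P$ has no edge at $v$, which means that $J$ and $P$ have the same edges at $v$. Thus $v$ has degree one in $J$, and as this degree is odd, $v$ is a terminal. □
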